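# Distributed randomized algorithm with near-optimal proximal complexity for regularized convex finite sums of bounded Hessian trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many proximal evaluations are needed to minimize a smooth convex finite sum plus a closed convex regularizer. We assume that the Hessian of the sum has trace at most $\tau$ at every point, as in binary and multiclass logistic regression, and that some minimizer has norm at most $R$. A proximal evaluation returns the proximal point and its regularizer value. Let $\kappa=\tau R^2/\varepsilon$. We give a randomized algorithm over uniformly connected time-varying networks that reaches accuracy $\varepsilon$ with constant probability, using $\mathcal O((\kappa\ln\kappa)^{1/3})$ proximal evaluations and $\mathcal O(\kappa\ln^3\kappa)$ data passes. Its error after $T$ proximal evaluations is therefore $\mathcal O(\ln T/T^3)$, compared with $\mathcal O(1/T^2)$ for Nesterov acceleration. In sufficiently high dimension, every randomized algorithm has worst-case error $\Omega(1/T^3)$, even if it knows the loss. Every deterministic black-box algorithm has worst-case error $\Omega(1/(T\ln T)^2)$ when the dimension is large compared with its total number of queries.

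## I. Introduction

Regularizers encode prior knowledge in machine learning, and their proximal operators can be expensive. A nuclear-norm penalty requires a singular value decomposition, and a complicated constraint may require a separate solver. Saving proximal evaluations is then a natural goal.

Mishchenko et al. [2] pursued this goal by applying the proximal operator once after each reshuffled pass over the data. Jiang et al. [1] brought the design to time-varying networks. They proved an $\mathcal O(1/\sqrt T)$ error after $T$ epochs for their algorithm DPG-RR, and proposed acceleration as future work. Sharper strongly convex analyses of the centralized method have since appeared [3]. Behind these works lies a basic question: how few proximal evaluations suffice if many gradient steps are allowed between them?

For a general regularizer, the best dimension-free bound known to us is the $\mathcal O(\varepsilon^{-1/2})$ count of the accelerated proximal gradient method [4], which takes one gradient per proximal evaluation. Methods designed to save proximal evaluations do not improve on it. ProxSkip [5] matches the accelerated count for strongly convex problems. The method of [6] uses $\mathcal O(\varepsilon^{-1})$ projections for non-smooth losses. The single-projection method of [7] needs an additional oracle for the constraint. Weaker proximal oracles can rule out acceleration altogether [8].

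Learning losses often have more structure than a Lipschitz gradient, because the trace of their Hessian is bounded independently of the dimension. Liu et al. [9] used this to obtain a cube-root gradient complexity for quadratics. Their extension to other functions requires a Lipschitz Hessian and does not treat a non-smooth regularizer.

In another direction, Martínez-Rubio et al. [10] and Loginov et al. [11] obtained error $\tilde{\mathcal O}(1/T^3)$ after $T$ gradients over a known $\ell_1$ ball. They combine an accelerated level method with centers of nested convex sets that move little, a principle from convex body chasing [12]. We use this mechanism in a dual problem, where no small feasible set is given.

The paper makes three contributions, all for convex losses with a pointwise bound on the Hessian trace.

- We give a distributed randomized algorithm that needs $\tilde{\mathcal O}(\varepsilon^{-1/3})$ proximal evaluations for any closed convex regularizer. It accesses the loss through $\tilde{\mathcal O}(\varepsilon^{-1})$ values and gradients. It needs neither a Lipschitz Hessian nor one matrix of small trace that dominates all Hessians.
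- In sufficiently high dimension, we show that the exponent $1/3$ is optimal among randomized algorithms, even for logistic regression with known data.
- We show that deterministic black-box algorithms need $\tilde\Omega(\varepsilon^{-1/2})$ proximal evaluations when the dimension is large compared with their number of queries. The same bound holds for all methods that stay in the span of the oracle answers, including DPG-RR. Thus randomization gives a polynomial saving that reshuffling alone cannot give.

Several other ingredients are borrowed. Minimizing over the hull of past oracle answers is simplicial decomposition [13]. Stabilization by random perturbation follows [14], and our recursive estimator resembles SARAH [15]. The randomized lower bound uses a conditioning argument in the spirit of [16]. The deterministic one uses a resisting oracle [17] and an alternating chain [18], with a new multiscale function that keeps the trace small.

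Section II fixes notation. Section III presents the problem, the algorithm and the theorems, which are proved in Section IV. Section V concludes, and the Appendix proves the lemmas.

## II. Notations and Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $\Pi_C$ is the projection onto a closed convex set $C$. The symbol $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$. The conjugate of $h$ is $h^*(p)=\sup_x\{\langle p,x\rangle-h(x)\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Constants in $\mathcal O$ and $\Omega$ are absolute, and a tilde hides logarithms.

### B. Proximal Operator

For a proper closed convex $h$ and $\gamma>0$, let
$$\operatorname{prox}_{\gamma,h}(a)=\operatorname*{argmin}_z\Big\{h(z)+\frac1{2\gamma}\|z-a\|^2\Big\}.$$
Both this map and $a\mapsto a-\operatorname{prox}_{\gamma,h}(a)$ are nonexpansive. If $z=\operatorname{prox}_{\gamma,h}(a)$, then every $c$ satisfies
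$$2\gamma\big(h(z)-h(c)\big)+\|z-a\|^2+\|z-c\|^2\le\|a-c\|^2. \tag{1}$$

## III. Problem Description and Algorithm Design

As in [1], $m$ agents hold $n$ differentiable functions each and solve
$$\min_{x\in\mathbb R^d}F(x)=f(x)+\phi(x),\qquad f(x)=\frac1m\sum_{j=1}^m\sum_{i=1}^nf_{j,i}(x). \tag{2}$$

**Assumption 3.1.**

(a) The sum $f$ is convex and $C^2$, and $\operatorname{tr}\nabla^2f(x)\le\tau$ for all $x$.

(b) The function $\phi$ is proper, closed and convex. Given $a$ and $\gamma>0$, a *proximal evaluation* returns $z=\operatorname{prox}_{\gamma,\phi}(a)$ and $\phi(z)$.

(c) The minimum $F_*$ is attained at a point $x_*$ with $\|x_*\|\le R$. The positive bounds $\tau$ and $R$ are known.

Part (a) implies that $f$ is $\tau$-smooth.

*Example 1.* Binary logistic regression with features of norm at most one satisfies (a) with $\tau=n/4$. This is also its usual worst-case smoothness constant. Multiclass logistic regression and conditional random fields have losses $\ln\sum_c\exp\langle a_c,x\rangle$ plus a linear term. The Hessian of such a loss is a covariance matrix of the vectors $a_c$. Hence $\|a_c\|\le1$ gives $\tau=n$, for any number of labels. The directions of large curvature may change with $x$.

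**Assumption 3.2.** A message flooded by any agent, starting at any time, reaches all agents within $B$ communication steps. The agents know $m$, $B$ and their own indices, and they share their random numbers.

In a *pass*, every agent evaluates its $n$ values and gradients at a common point, in any order. The agents then take turns adding their local sums to a running total and flooding it. All of them obtain $f$ and $\nabla f$ at that point after $mB$ steps, with messages of $d+1$ numbers.

The agents run identical copies of the algorithm, so they are always in consensus. One agent makes each proximal evaluation and floods the answer. Our proximal counts are totals for the network.

The algorithm works in phases. For a gap parameter $0<\Delta\le\tau R^2$, let $K\ge3$ be the least integer with
$$K^3\ge2^{28}\,\frac{\tau R^2}{\Delta}\ln K. \tag{3}$$
In particular, $K>600$. Set
$$\mu=\frac{\Delta}{4R^2},\qquad s^2=\frac{\Delta}{512\tau},\qquad \nu=\frac{512\tau}{K^2},$$
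$$\Lambda=\sqrt{\tau\Delta\ln K},\qquad \delta=\frac{1024\Lambda}{K},\qquad \eta=\frac{\delta}{4K^2},$$
and let $\psi=\phi+\frac\mu2\|\cdot\|^2$. A pair $(z,u)$ is *$\Delta$-good* if
$$u\ge\psi(z)\qquad\text{and}\qquad f(z)+u\le F_*+\Delta.$$

A phase stores pairs $(z_i,u_i)$ with $u_i\ge\psi(z_i)$. They define the model
$$V_t(v)=\min_{\theta\ge0,\ \sum_i\theta_i=1}\Big\{f\Big(v+\sum_{i=0}^t\theta_iz_i\Big)+\sum_{i=0}^t\theta_iu_i\Big\}. \tag{4}$$
This is the best value certified by the stored points when the loss is shifted by $v$. Working with $V_t$ requires no access to $\phi$. The algorithm chooses its next proximal query from the average gradient of $V_t$ under a Gaussian shift.

---

**Algorithm 1: one phase, with input $(z_0,u_0)$ and $\Delta$**

(S.1) Draw independent Gaussians $\xi_{0,1},\dots,\xi_{0,K}$. Set $p_0=\frac1K\sum_l\nabla f(z_0+s\xi_{0,l})$, $\bar p=p_0$ and $k=1$.

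(S.2) For $t=1,\dots,2K$:

1. Set $\alpha=2/(k+1)$ and $q_t=(1-\alpha)\bar p+\alpha p_{t-1}$.
2. Make one proximal evaluation: $z_t=\operatorname{prox}_{1/\mu,\phi}(-q_t/\mu)$ and $u_t=\psi(z_t)$.
3. Draw fresh $\xi_{t,1},\dots,\xi_{t,K}$. Compute $\hat d_t$ within distance $\eta$ of
$$d_t=\frac1K\sum_{l=1}^K\big[\nabla V_t(s\xi_{t,l})-\nabla V_{t-1}(s\xi_{t,l})\big].$$
4. Compute $p_t$ within distance $\eta$ of $\operatorname{prox}_{\nu,V_t^*}(p_{t-1}+\hat d_t)$.
5. If $\|p_t-p_{t-1}\|\le\delta$, *accept* the step: set $\bar p\leftarrow(1-\alpha)\bar p+\alpha p_t$ and $k\leftarrow k+1$.

(S.3) Find weights $\theta$ that are $\Delta/8$-optimal for $V_{2K}(0)$. Return $(\sum_i\theta_iz_i,\sum_i\theta_iu_i)$.

---

Steps 3, 4 and (S.3) use the routines of Lemma 4.2. These access only $f$ and stop after a fixed number of passes.

The complete algorithm takes an accuracy $\varepsilon$ and a failure probability $\beta$. It starts from
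$$z=\operatorname{prox}_{1/(2\tau),\phi}\big(-\nabla f(0)/(2\tau)\big),\qquad u=\phi(z)+\tfrac\tau2\|z\|^2. \tag{5}$$
Let $J=\lceil\log_2(\tau R^2/\varepsilon)\rceil$. Stage $j=0,\dots,J-1$ runs Algorithm 1 independently $\lceil\log_2(1/\beta)\rceil+J-j$ times from the current pair, with $\Delta=2^{-j}\tau R^2$. It keeps the returned pair with the least $f(z)+u$. The output $\hat x$ is the last $z$.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, let $\kappa=\tau R^2/\varepsilon\ge2$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, the output satisfies $F(\hat x)-F_*\le\varepsilon$. The algorithm always uses at most*
$$\mathcal O\big((\kappa\ln\kappa)^{1/3}\ln(2/\beta)\big)\ \text{proximal evaluations}$$
*and $\mathcal O(\kappa\ln^3\kappa\,\ln(2/\beta))$ passes.*

**Theorem 3.2.** *Let $T\ge1$, $k=2T+6$ and $d\ge2k$. Consider a randomized algorithm that knows $f$ completely and accesses $\phi$ through at most $T$ proximal evaluations in total. For all $\tau,R>0$, there is an instance satisfying Assumption 3.1 on which, with probability at least $1/2$,*
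$$F(\hat x)-F_*\ge\frac{\tau R^2}{2^{19}k^3}.$$
*If $\tau=n/4$, $mn\ge2k$ and $R\le k$, the instance can be a binary logistic regression with features of norm at most one and a Lipschitz regularizer.*

**Theorem 3.3.** *Consider a deterministic algorithm that accesses the $f_{j,i}$ through values and gradients, and $\phi$ through $T\ge1$ rounds of simultaneous proximal evaluations. Suppose that it makes at most $Q$ queries of all kinds and that $d\ge Q+4T+3$. For all $\tau,R>0$, there is an instance satisfying Assumption 3.1 on which*
$$F(\hat x)-F_*\ge\frac{\tau R^2}{64(T+1)^2\log_2^2(2T+2)}.$$
*Its components are convex with bounded Lipschitz gradients, and its regularizer is Lipschitz.*

*For $d\ge4T+2$, the same bound holds without a limit on $Q$ for every algorithm, randomized or not, whose queries and output lie in the linear span of earlier oracle answers.*

**Remark 3.1.** The second part of Theorem 3.3 covers DPG-RR and the usual accelerated and variance-reduced proximal methods, started at the origin, under any sampling order. Algorithm 1 escapes it because Gaussian shifts leave the span.

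**Remark 3.2.** If $f$ is $L$-smooth with $L<\tau$, the method of [4] has error $\mathcal O(LR^2/T^2)$. Theorem 3.1 improves on this once $T/\ln T$ exceeds a constant multiple of $\tau/L$. The saving in proximal evaluations is paid for with more passes than [4] uses.

## IV. Theoretical Analysis

The analysis has three parts.

(a) The averaged gradients of the models are nearly optimal dual points, and their total movement is small.

(b) Algorithm 1 tracks these points, and dual acceleration turns small movement into a small gap.

(c) A hidden subspace and a multiscale chain give the two lower bounds.

In Sections IV-A and IV-B, the input of the phase is $\Delta$-good. Let $x_\mu$ minimize $f+\psi$, let $F_\mu$ be the minimum, and put $p_*=\nabla f(x_\mu)$. Then
$$-p_*\in\partial\psi(x_\mu),\qquad F_*\le F_\mu\le F_*+\Delta/8. \tag{6}$$

### A. Stability of the averaged gradients

The function $V_t$ is convex. Fixing an optimal $\theta$ in (4) gives a quadratic upper bound that touches $V_t$ at $v$. Hence $V_t$ is $\tau$-smooth, with $\nabla V_t(v)=\nabla f(v+\sum_i\theta_iz_i)$. Direct calculation gives
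$$V_t^*(p)=f^*(p)+\max_{0\le i\le t}\{-\langle p,z_i\rangle-u_i\}. \tag{7}$$
Define the averaged gradient and the dual gap of the model by
$$c_t=\mathbb E_\xi\nabla V_t(s\xi),\qquad G_t(p)=V_t^*(p)+V_t(0)\ge0.$$

**Lemma 4.1.** *For every possible sequence of stored pairs,*
$$G_t(c_t)\le\frac{\Delta}{256}\quad\text{for all }t,\qquad \sum_{t=1}^{2K}\|c_t-c_{t-1}\|\le136\Lambda.$$

*Proof.* See Appendix B. ∎

### B. Tracking the averaged gradients

Using the pairs and samples of the actual run, define the error-free sequence
$$P_0=p_0,\qquad P_t=\operatorname{prox}_{\nu,V_t^*}(P_{t-1}+d_t),\qquad r_t=P_t-P_{t-1}-d_t.$$

**Proposition 4.1.** *With probability at least $1/2$, both of the following hold:*
$$\|P_0-p_*\|+\sum_{t=1}^{2K}\big(\|d_t\|+\|r_t\|\big)\le600\Lambda,\qquad\sum_{t=1}^{2K}G_t(P_t)\le\frac{K\Delta}{16}. \tag{8}$$
*This does not require the inner routines to meet their tolerances.*

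*Proof.* See Appendix C. ∎

**Lemma 4.2.** *Steps 3, 4 and (S.3) each have a routine that uses at most $\mathcal O(K^2\ln^2K)$ passes. The routines meet their tolerances whenever all stored points satisfy $\|z_i-z_0\|\le RK^2$ and, for step 4, its input $a$ satisfies $\|a-\operatorname{prox}_{\nu,V_t^*}(a)\|\le601\Lambda$. The routine for (S.3) always returns weights in the simplex.*

*Proof.* See Appendix D. ∎

### C. Proof of Theorem 3.1

We first show that, on the event (8), a phase returns a $\Delta/2$-good pair.

(1) *The inner routines are accurate.* We prove by induction that
$$\|z_t-z_0\|\le RK^2,\qquad\|p_t-P_t\|\le2t\eta\le\delta/K\le\Lambda. \tag{9}$$
This is clear for $t=0$. Suppose that it holds before step $t$. By (8), $\|P_i-p_*\|\le600\Lambda$ for all $i$. Since $q_t$ is a convex combination of $p_0,\dots,p_{t-1}$, we have $\|q_t-p_*\|\le601\Lambda$.

By (6), $x_\mu=\operatorname{prox}_{1/\mu,\phi}(-p_*/\mu)$. Nonexpansiveness and (3) give
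$$\|z_t-x_\mu\|\le601\Lambda/\mu\le RK^{3/2}.$$
Strong convexity gives $\|z_0-x_\mu\|^2\le2\Delta/\mu=8R^2$. This proves the first part of (9), so step 3 is accurate.

The input $a$ of step 4 is therefore within $(2t-1)\eta$ of $P_{t-1}+d_t$. It follows that $\|a-\operatorname{prox}_{\nu,V_t^*}(a)\|\le\|r_t\|+\Lambda\le601\Lambda$. Step 4 is thus accurate too, and nonexpansiveness completes the induction.

(2) *At least $K$ steps are accepted.* At a rejected step, (9) gives
$$\|P_t-P_{t-1}\|>\delta-2\delta/K\ge768\Lambda/K.$$
The total movement of $P_t$ is at most $600\Lambda$. Hence fewer than $K$ of the $2K$ steps are rejected.

(3) *Accepted steps reduce the gap.* Let $\mathcal D(p)=f^*(p)+\psi^*(-p)$. Weak duality gives $\mathcal D\ge-F_\mu$. The function $p\mapsto\psi^*(-p)$ is convex and $(1/\mu)$-smooth. Its tangent at $q_t$ is $\ell_t(p)=-\langle p,z_t\rangle-u_t$, so
$$\ell_t(p)\le\psi^*(-p)\le\ell_t(p)+\frac{\|p-q_t\|^2}{2\mu}. \tag{10}$$

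Let $t_k$ be the $k$th accepted step, for $1\le k\le K$. Put $\alpha_k=2/(k+1)$ and $\bar P_k=(1-\alpha_k)\bar P_{k-1}+\alpha_kP_{t_k}$. Terms with the factor $1-\alpha_1=0$ are omitted.

By (9), $\bar P_k$ is within $\delta/K$ of the updated $\bar p$. The acceptance test therefore gives
$$\|\bar P_k-q_{t_k}\|\le\alpha_k\delta+\delta/K\le2\alpha_k\delta.$$
Now (10), convexity of $f^*$ and (7) yield
$$\mathcal D(\bar P_k)\le(1-\alpha_k)\mathcal D(\bar P_{k-1})+\alpha_kV_{t_k}^*(P_{t_k})+\frac{2\alpha_k^2\delta^2}{\mu}.$$
Set $E_k=\mathcal D(\bar P_k)+V_{2K}(0)$. Since $V_{2K}(0)\le V_{t_k}(0)$, we obtain
$$\frac{k(k+1)}2E_k\le\frac{(k-1)k}2E_{k-1}+k\,G_{t_k}(P_{t_k})+\frac{4\delta^2}{\mu}.$$
Sum over $k$, and use $G_t\ge0$, (8) and (3):
$$E_K\le\frac2K\sum_{t=1}^{2K}G_t(P_t)+\frac{8\delta^2}{\mu K}\le\frac\Delta8+\frac{2^{25}\tau R^2\ln K}{K^3}\le\frac\Delta4.$$

Weak duality and (6) now give $V_{2K}(0)\le F_*+3\Delta/8$. The returned pair thus satisfies $f(z)+u\le F_*+\Delta/2$. In every run it also satisfies $u\ge\psi(z)$, by convexity, and this remains true when $\mu$ is halved. So the pair is $\Delta/2$-good.

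(4) *All stages.* The point in (5) minimizes $f(0)+\langle\nabla f(0),x\rangle+\tau\|x\|^2+\phi(x)$. Comparing with $x_*$ and using smoothness gives $f(z)+u\le F_*+\tau R^2$. The initial pair is therefore $\tau R^2$-good.

If the earlier stages succeed, stage $j$ fails with probability at most $\beta2^{-(J-j)}$. These probabilities sum to less than $\beta$. When all stages succeed, $F(\hat x)-F_*\le2^{-J}\tau R^2\le\varepsilon$.

In stage $j$ we have $K=\mathcal O((2^j(j+1))^{1/3})$. Each run uses $2K$ proximal evaluations and $\mathcal O(K^3\ln^2K)$ passes. Multiplying by the numbers of runs and summing over $j$ gives the stated bounds. ∎

### D. Proof of Theorem 3.2

Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^k$, and let $e$ be the first coordinate vector of the second block.

**Lemma 4.3.** *Let $k=2M+2$ with $M\ge1$, and let $W$ be a uniformly random $(k+1)$-dimensional subspace of $\mathbb R^{2k}$. Suppose that a randomized algorithm applies $\Pi_W$ to $M$ adaptively chosen vectors. With probability at least $1/2$, both of the following hold:*

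*(a) Some $x\in W$ has $x'=0$, $\langle e,x\rangle=1$ and $\|x\|\le4\sqrt k$.*

*(b) Every $x$ in the span of the answers with $\langle e,x\rangle=1$ has $\|x'\|>1/(64\sqrt k)$.*

*Proof.* See Appendix E. ∎

Take $M=T+2$, $\rho=R/(4\sqrt k)$ and $C=\{x\in W:\langle e,x\rangle=\rho\}$. If $d>2k$, append zero coordinates. We have
$$\Pi_Cx=\Pi_Wx+\frac{\rho-\langle e,\Pi_Wx\rangle}{\|\Pi_We\|^2}\,\Pi_We. \tag{11}$$

Let $\phi$ be the indicator of $C$ or a multiple of the distance to $C$. In both cases, a proximal evaluation at $x$ can be computed from $\Pi_Cx$. So $M$ queries suffice to obtain $\Pi_We$, simulate the algorithm and project its output.

By (11) and Lemma 4.3, with probability at least $1/2$, the set $C$ contains a point $x_*$ with $x_*'=0$ and $\|x_*\|\le R$, while
$$\|(\Pi_C\hat x)'\|\ge\frac{R}{256k}. \tag{12}$$
Averaging over $W$, there is a fixed $W$ with such an $x_*$ for which (12) has probability at least $1/2$.

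For the first claim, take $f(x)=\frac{\tau}{2k}\|x'\|^2$ and the indicator of $C$. Then $F_*=0$. An output outside $C$ has infinite error, and (12) gives the bound for an output in $C$.

For logistic regression, use the first $k$ coordinate vectors as features, each with both labels. Repeat each of these $2k$ samples $\lfloor mn/(2k)\rfloor$ times, and give the remaining samples zero features. Since $2\ln\cosh(t/2)\ge\min\{t^2,1\}/5$,
$$f(x)-f(0)\ge\frac n{20k}\min\{\|x'\|^2,1\},\qquad f(x_*)=f(0).$$
Take $\phi=n\operatorname{dist}(\cdot,C)$. Then $F_*=f(0)$, and $F(\hat x)\ge f(\Pi_C\hat x)$ because $f$ is $n$-Lipschitz. With $n=4\tau$ and $R\le k$, the bound follows from (12). ∎

### E. Proof of Theorem 3.3

**Lemma 4.4.** *Let $k\ge1$, $N=2^k-1$ and $\sigma_k=k2^{k-1}$. There is a convex $C^2$ function $g_k$ on $\mathbb R^N$ such that:*

*(a) $g_k(0)=0$ and $g_k(y)\ge\max\{0,\sum_iy_i-\sigma_k\}$.*

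*(b) All partial derivatives lie in $[0,1]$, and $\operatorname{tr}\nabla^2g_k\le2k$.*

*(c) For $0\le j\le N$, if $y_i=0$ for all $i>j$, then $\partial_ig_k(y)=0$ for all $i>j$.*

*Proof.* See Appendix F. ∎

Choose the least $k$ with $N=2^k-1>T$. Then $2^k\le2T+2$. Put $\rho^2=R^2/(2k^28^k)$. For orthonormal vectors $a_1,b_1,\dots,a_N,b_N$, define
$$y_i(x)=\frac{\langle a_i-b_i,x\rangle}{\rho},\qquad f(x)=\frac{\tau\rho^2}{4k}\,g_k(y(x)),$$
$$C=\{x:\langle a_1,x\rangle=2\sigma_k\rho,\ \ \langle a_{i+1},x\rangle=\langle b_i,x\rangle\text{ for }i<N\}.$$
By Lemma 4.4(b), $\operatorname{tr}\nabla^2f\le\tau$, and $f$ is Lipschitz with constant $G=\tau\rho\sqrt{2N}/(4k)$. Set $f_{j,i}=f/n$ and $\phi=G\operatorname{dist}(\cdot,C)$.

The point $x_*=2\sigma_k\rho\sum_i(a_i+b_i)$ lies in $C$ and has $y(x_*)=0$. Hence $F_*=0$, and $\|x_*\|\le R$ by the choice of $\rho$.

Suppose that $\langle b_N,\hat x\rangle=0$. Projection onto $C$ leaves this coordinate unchanged, so telescoping gives $\sum_iy_i(\Pi_C\hat x)=2\sigma_k$. Therefore
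$$F(\hat x)\ge f(\Pi_C\hat x)\ge\frac{\tau\rho^2}{4k}\sigma_k=\frac{\tau R^2}{16k^24^k},$$
which implies the claimed bound.

It remains to arrange that $\langle b_N,\hat x\rangle=0$. When the queries of proximal round $t$ are submitted, choose $a_t,b_t$ orthogonal to all queries so far and to all earlier chosen vectors. At the end, choose the remaining pairs in the same way, and orthogonal to the output as well. This is possible because $d\ge Q+1+2N$.

The answers are consistent with the final instance. A query $x$ made after round $t$, up to and including round $t+1$, is orthogonal to all pairs of index greater than $t$. By Lemma 4.4(c), $f(x)$ and $\nabla f(x)$ depend only on the first $t$ pairs. Projection onto $C$ resets the $a_1$ coordinate and averages each $b_i$ coordinate with the $a_{i+1}$ coordinate. So $\Pi_Cx$, and with it the proximal answer, depends only on the first $t+1$ pairs. Since $N>T$, the output is orthogonal to $b_N$.

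For a span algorithm, fix the vectors in advance. The same facts show by induction that, until round $t+1$, all answers lie in the span of the first $t$ pairs. Again $\langle b_N,\hat x\rangle=0$. ∎

## V. Conclusion

For high-dimensional convex losses of bounded Hessian trace, we have determined the number of proximal evaluations up to logarithmic factors. It is $(\tau R^2/\varepsilon)^{1/3}$ for randomized algorithms. It is $(\tau R^2/\varepsilon)^{1/2}$ for deterministic black-box algorithms with dimension-free query budgets.

These are complexity results. The constants are large, and we report no experiments. We do not know whether the number of passes can be reduced to $\tilde{\mathcal O}(\sqrt\kappa)$ at the same proximal cost. Theorem 3.2 bounds the total number of evaluations, so it also leaves open whether agents can save rounds by querying different points in parallel.

## VI. Appendix

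### A. Auxiliary lemmas

For $C^1$ functions $h$ with Lipschitz gradient, we use Gaussian integration by parts and the Gaussian Poincaré inequality:
$$s\,\mathbb E\nabla h(s\xi)=\mathbb E[\xi h(s\xi)],\qquad\operatorname{Var}h(s\xi)\le s^2\,\mathbb E\|\nabla h(s\xi)\|^2. \tag{13}$$

**Lemma A.1** (cutting planes [19]). *Let an explicitly given polytope in $\mathbb R^r$ contain $\{w\ge0:\sum_iw_i\le1\}$ and lie in $[0,1]^r$. Let a convex differentiable function vary by at most $A$ on it. For $0<\omega\le A$, an $\omega$-minimizer can be found with $\mathcal O(r\ln(2rA/\omega))$ values and gradients.*

**Lemma A.2** (a consequence of [20, Proposition 4]). *Let a function be $\nu$-strongly convex and $\nu K^2$-smooth, with minimizer $y_*$. Run Nesterov's method from $0$ with gradient errors of norm at most $\omega$. Its $N$th iterate satisfies*
$$\|y_N-y_*\|\le\sqrt2K(1-1/K)^{N/2}\|y_*\|+4K\omega/\nu.$$

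### B. Proof of Lemma 4.1

In this proof the stored pairs are fixed, and expectations are over $\xi$.

We have $\frac{d}{da}\mathbb Ef(x+a\xi)=a\,\mathbb E\operatorname{tr}\nabla^2f(x+a\xi)\le a\tau$ for $a\ge0$. Fix weights that are optimal for $V_t(0)$. Together with Jensen's inequality, this gives
$$V_t(0)\le\mathbb EV_t(a\xi)\le V_t(0)+a^2\tau/2. \tag{14}$$
By convexity,
$$V_t^*(\nabla V_t(v))=\langle\nabla V_t(v),v\rangle-V_t(v)\le V_t(2v)-2V_t(v).$$
Take $v=s\xi$, and apply Jensen's inequality and (14). This yields $G_t(c_t)\le2s^2\tau=\Delta/256$.

For the movement bound, define
$$H_t(v)=V_t(v)-F_\mu-\langle p_*,v\rangle,\qquad h_t=V_{t-1}-V_t,\qquad w_t=\mathbb Eh_t(s\xi).$$
Adding the subgradient inequalities for $f$ and $\psi$ at $x_\mu$ shows that $H_t\ge0$. The models decrease with $t$, so $0\le h_t\le H_0$. Since the input is $\Delta$-good, (14) gives
$$\sum_{t=1}^{2K}w_t\le\mathbb EH_0(s\xi)\le(1+2^{-10})\Delta\le2\Delta. \tag{15}$$

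Both $H_0$ and $h_t$ are nonnegative, and each is a $\tau$-smooth function minus a differentiable convex one. A gradient step of size $1/\tau$ lowers such a function by at least its squared gradient norm divided by $2\tau$. Hence
$$\|\nabla H_0\|^2\le2\tau H_0,\qquad\|\nabla h_t\|^2\le2\tau h_t. \tag{16}$$
From (13), (15) and (16), we get $\mathbb EH_0(s\xi)^2\le2\Delta^2$.

Let $b=2\sqrt{\ln K}$, and let $w$ be a unit vector. Then $\mathbb E(\langle w,\xi\rangle-b)_+^2\le\frac12\exp(-b^2/2)=1/(2K^2)$. Using (13) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
s\langle w,c_{t-1}-c_t\rangle&=\mathbb E[\langle w,\xi\rangle h_t(s\xi)]\\
&\le b\,w_t+\mathbb E[(\langle w,\xi\rangle-b)_+H_0(s\xi)]\le b\,w_t+\Delta/K.
\end{aligned}$$
Maximize over $w$ and sum over $t$. The total movement is at most $6\Delta\sqrt{\ln K}/s\le136\Lambda$. ∎

### C. Proof of Proposition 4.1

The model $V_t$ is determined before the samples of step $t$ are drawn. Hence $\zeta_t=d_t-(c_t-c_{t-1})$ has conditional mean zero. By (16), its conditional second moment is at most $2\tau w_t/K$. Using (15) and (16),
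$$\mathbb E\sum_t\|\zeta_t\|^2\le\frac{4\tau\Delta}K,\qquad\mathbb E\|P_0-c_0\|^2\le\frac{4\tau\Delta}K,\qquad\mathbb E\|P_0-p_*\|^2\le4\tau\Delta.$$

Apply (1) to $V_t^*$ with comparison point $c_t$:
$$2\nu G_t(P_t)+\|r_t\|^2+\|P_t-c_t\|^2\le2\nu G_t(c_t)+\|P_{t-1}-c_{t-1}+\zeta_t\|^2.$$
The cross term with $\zeta_t$ has mean zero. Summing over $t$ and using Lemma 4.1 gives
$$\mathbb E\sum_t\big[2\nu G_t(P_t)+\|r_t\|^2\big]\le\frac{4K\nu\Delta}{256}+\frac{8\tau\Delta}{K}=\frac{16\tau\Delta}K.$$
In particular, $\mathbb E\sum_tG_t(P_t)\le K\Delta/64$.

By Lemma 4.1 and the Cauchy–Schwarz inequality, the first quantity in (8) has mean at most
$$136\Lambda+(2+\sqrt8+\sqrt{32})\sqrt{\tau\Delta}\le150\Lambda.$$
By Markov's inequality, each bound in (8) fails with probability at most $1/4$. ∎

### D. Proof of Lemma 4.2

*Evaluating the model.* Put $D=RK^2$. Let $g(\theta)$ be the objective in (4), and let $\ell(\theta)$ be obtained from it by linearizing $f$ at $v+z_0$. On the simplex, $\ell\le g\le\ell+\tau D^2/2$.

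Let $\ell_i$ be the values of $\ell$ at the vertices, and let $\ell_{i_0}$ be the least of them. The part of the simplex where $\ell\le\ell_{i_0}+\tau D^2/2$ contains every minimizer of $g$, and $g$ varies by at most $\tau D^2$ there. For $i\ne i_0$, divide $\theta_i$ by $\min\{1,\tau D^2/(2(\ell_i-\ell_{i_0}))\}$, read as $1$ when $\ell_i=\ell_{i_0}$. In these coordinates the polytope satisfies Lemma A.1, with $r\le2K$.

Optimality and smoothness give
$$\Big\|\nabla f\Big(v+\sum_i\theta_iz_i\Big)-\nabla V_t(v)\Big\|^2\le2\tau\big(g(\theta)-V_t(v)\big).$$
Let $\omega=\eta/(8K)$. By (3), the ratios $\tau^2D^2/\omega^2$ and $\tau D^2/\Delta$ are at most $K^{15}$. Hence $\mathcal O(K\ln K)$ passes suffice to compute $\nabla V_t(v)$ within $\omega$, for any $v$, or to carry out (S.3). Step 3 needs $2K$ such evaluations.

*Step 4.* We have $\operatorname{prox}_{\nu,V_t^*}(a)=a-\nu y_*$, where $y_*$ minimizes
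$$V_t(y)-\langle a,y\rangle+\frac\nu2\|y\|^2.$$
This function is $\nu$-strongly convex and $\nu K^2$-smooth, and $\nu\|y_*\|\le601\Lambda$ by hypothesis. By Lemma A.2, $\mathcal O(K\ln K)$ evaluations of $\nabla V_t$ within $\omega$ give $\nu\|y_N-y_*\|\le\eta$.

Every routine is stopped at its budget. If no feasible weights have been found by then, it uses a vertex of the simplex. ∎

### E. Proof of Lemma 4.3

Almost surely, $W\cap\{x'=0\}$ is a line with a uniformly distributed direction. One coordinate of a uniform unit vector in $\mathbb R^k$ has density at most $\sqrt{k/(2\pi)}$. So its absolute value is below $1/(4\sqrt k)$ with probability at most $1/4$. Thus (a) fails with probability at most $1/4$.

For (b), let $\mathbb P_1$ be the given law. Let $\mathbb P_0$ be the law when $W$ is uniform of dimension $k$ instead. Let $\mathcal E$ be the event that (b) fails.

*The event is unlikely under $\mathbb P_0$.* Write $W=\{(Xw,Yw):w\in\mathbb R^k\}$, where $X$ and $Y$ are independent $k\times k$ standard Gaussian matrices. Let $g^\top$ be the first row of $Y$. Every $x\in W$ with $\langle e,x\rangle=1$ satisfies $\|x'\|\ge1/\|X^{-\top}g\|$.

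The reciprocal norm of a row of $X^{-1}$ is the distance from one column of $X$ to the span of the others. By rotation invariance, $1/\|X^{-\top}g\|$ therefore has the law of $|Z|/\|g\|$, where $Z$ is an independent standard normal variable. Hence
$$\mathbb P_0(\mathcal E)\le\frac{\mathbb E\|g\|}{64\sqrt k}\le\frac1{64}.$$

*The two laws of the transcript are comparable.* Fix the algorithm's random choices. The span of the earlier queries and answers is invariant under $\Pi_W$, and $\Pi_W$ is known on it. We may therefore assume that each query is a unit vector orthogonal to this span. The original answers lie in the span of the modified ones.

After $t$ queries, the orthogonal complement of the known span has dimension $2h$, where $h=k-t$. By rotation invariance and induction, the part of $W$ in this complement is conditionally uniform. Its dimension is $h$ under $\mathbb P_0$ and $h+1$ under $\mathbb P_1$.

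The answer to the next query $w$ is $bw+\sqrt{b(1-b)}\,w^\perp$. Here $w^\perp$ is a uniform unit vector in the complement, orthogonal to $w$. The scalar $b$ is independent of $w^\perp$ and of the past. Its law is $\mathrm{Beta}(\frac h2,\frac h2)$ under $\mathbb P_0$ and $\mathrm{Beta}(\frac{h+1}2,\frac{h-1}2)$ under $\mathbb P_1$.

The likelihood ratio of this step is thus $\sqrt U/\mathbb E_0\sqrt U$, where $U=b/(1-b)$. Under $\mathbb P_0$, $U$ is a ratio of two independent $\chi_h^2$ variables. So $\mathbb E_0U=h/(h-2)$. Also $\mathbb E_0\sqrt U\ge1$, because $U$ and $1/U$ have the same law. The likelihood ratio $\mathcal L$ of the whole transcript therefore satisfies
$$\mathbb E_0\mathcal L^2\le\prod_{h=k-M+1}^{k}\frac h{h-2}=\frac{k(k-1)}{(k-M)(k-M-1)}\le4.$$
The event $\mathcal E$ depends only on the transcript. By the Cauchy–Schwarz inequality, $\mathbb P_1(\mathcal E)\le\sqrt{4/64}=1/4$. ∎

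### F. Proof of Lemma 4.4

Let $\chi$ vanish on $(-\infty,0]$ and satisfy $\chi''(r)=(1-|r-1|)_+$. It is convex and $C^2$, with $0\le\chi'\le1$, $\chi''\le1$ and $\chi(r)\ge(r-1)_+$.

Start from the constant $g_0=0$ in zero variables, with $\sigma_0=0$. For $k\ge1$, split $y=(y^{\mathrm L},t,y^{\mathrm R})$, where $t$ is the middle coordinate. Put
$$A=g_{k-1}(y^{\mathrm L}),\qquad A'=\sum_iy_i^{\mathrm L}-\sigma_{k-1}+t+g_{k-1}(y^{\mathrm R}),$$
$$g_k(y)=A+2^{k-1}\chi\Big(\frac{A'-A}{2^{k-1}}\Big).$$
The last expression is convex and nondecreasing in $(A,A')$. So $g_k$ is convex and $C^2$. We verify the other properties by induction.

(a) At $y=0$ we have $A=0\ge A'$, so $g_k(0)=0$. In general $g_k\ge A\ge0$, and
$$g_k\ge A'-2^{k-1}\ge\sum_iy_i-2\sigma_{k-1}-2^{k-1}=\sum_iy_i-\sigma_k.$$

(b) We have $\nabla g_k=(1-\chi')\nabla A+\chi'\nabla A'$. Both $\nabla A$ and $\nabla A'$ have entries in $[0,1]$, so $\nabla g_k$ does too. Moreover,
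$$\operatorname{tr}\nabla^2g_k=(1-\chi')\operatorname{tr}\nabla^2A+\chi'\operatorname{tr}\nabla^2A'+\frac{\chi''\,\|\nabla A'-\nabla A\|^2}{2^{k-1}}\le2(k-1)+2.$$

(c) If $j<2^{k-1}$, then $t=0$ and $y^{\mathrm R}=0$. Property (a) for $g_{k-1}$ gives $A'\le A$. Hence $\chi'=0$ and $\nabla g_k=\nabla A$, and the induction hypothesis applies to $y^{\mathrm L}$. If $j\ge2^{k-1}$, every partial derivative of index greater than $j$ is $\chi'$ times a partial derivative of $g_{k-1}(y^{\mathrm R})$, which vanishes by induction. ∎
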